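# A short proof of the facet theorem for multivariate decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shattering inequalities exclude the splits of a dataset that no hyperplane can produce. Michini and Zhou proved that, for data in general position, the shattering inequalities at the root of a multivariate decision tree define facets of the convex hull of the realizable routings, at every depth. We give a short proof with no case analysis. Its geometric step is the observation that one of the two orientations of a hyperplane misplaces at most one of three given points off the hyperplane. We also reprove their two lifting theorems, from depth one to arbitrary depth and from routings to the complete mixed-integer formulation, by a single rank–nullity argument.

**Keywords:** multivariate decision tree · shattering inequality · facet · general position.

## 1 Introduction

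A decision tree classifies a datapoint by passing it through a sequence of tests, which makes its predictions easy to inspect. In a *multivariate* tree, each test asks on which side of a hyperplane the datapoint lies. A most accurate tree of a given depth can be computed by mixed-integer programming (MIP) [4, 11], using binary variables that record the path of each datapoint. The strength of such a model depends on how well it describes the convex hull $W_D$ of the routings that hyperplanes can realize in a tree of depth $D$. The purpose of this paper is to give a simple proof of the main known result on the facets of $W_D$.

**Related work.** Shattering inequalities are due to Boutilier et al. [5], and they also appear in the formulations of Alston and Hicks [1]. Related inequalities were shown to define facets of the feasible subsystem polytope by Amaldi et al. [2], and of a two-class classification polyhedron by Corrêa et al. [6]. Those models may discard a constraint or a datapoint, whereas a routing has to place every datapoint.

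The theorem we reprove is due to Michini and Zhou [9], and we know of no proof other than theirs. They show that, in general position, shattering inequalities define facets of $W_1$. This step uses a cone criterion derived from Farkas' lemma, a further separation lemma, a tilting procedure, and three geometric cases that depend on the sizes of the two parts of the forbidden split. They then lift facets from $W_1$ to $W_D$, using the dimension of $W_D$, a symmetry lemma, block matrices and three more cases. Finally, they lift facets from $W_D$ to the MIP formulation. Our numbering and comparisons refer to the preprint of [9]; of the journal version we have consulted only the abstract.

**Our contributions.** We prove all three steps in full generality (Theorems 1–3) and combine them in Corollary 1. At depth one, a single construction handles every shattering inequality: set aside any three of its points, pass a hyperplane through the other points and one more datapoint, and orient it to agree with the majority of the three. In both lifting steps, we check that the face contains every direction that a suitable projection sends to zero. This makes it unnecessary to compute the dimension of the larger polyhedron. Besides linear algebra we use only Helly's theorem, and only to count the terms of a shattering inequality.

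Several ingredients come from [9]: ordering the data along a generic direction, placing a second split below the root, and seeking two tight routings that differ in one datapoint. Our hyperplane also occurs there, in Case 2(b) of the proof of Theorem 2, where the three points belong to the same part and the argument goes through cones. What we add is that the three points can be arbitrary and that a majority vote suffices, so that the cones and the other cases disappear. Perturbing a hyperplane to either side of a point on it is a classical device, used for example by Cover [7].

## 2 Problem setting

Let $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$. The dataset consists of distinct points $x^1,\dots,x^N\in\mathbb R^p$, $p\ge1$, with labels $y^1,\dots,y^N\in[K]$. It is in *general position* if any $p+1$ or fewer of the points are affinely independent. We assume general position only where we say so.

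The tree of depth $D\ge 1$ has branch nodes $\mathcal B=[2^D-1]$ and leaves $\mathcal L=\{2^D,\dots,2^{D+1}-1\}$. Its root is node $1$, and $t\in\mathcal B$ has left child $2t$ and right child $2t+1$. An affine function $h:\mathbb R^p\to\mathbb R$ sends $i$ *left* if $h(x^i)<0$ and *right* if $h(x^i)>0$. A pair $(A,B)$ of disjoint, possibly empty subsets of $[N]$ is *separable* if some affine function sends all of $A$ left and all of $B$ right. Separability is preserved by shrinking $A$ or $B$ and by exchanging them.

**Realizable routings.** A *routing* is a binary vector $w$, with $w_{it}=1$ when datapoint $i$ visits node $t$, such that

$$\sum_{t\in\mathcal L}w_{it}=1\quad\forall i\in[N],\qquad w_{it}=w_{i,2t}+w_{i,2t+1}\quad\forall i\in[N],\ t\in\mathcal B.\tag{1}$$

It is *realizable* if the sets sent to the two children of each branch node form a separable pair. We write $S_D$ for the set of realizable routings and $W_D=\operatorname{conv}(S_D)$. By (1), we may regard $W_1$ as a polytope in $\mathbb R^N$ with coordinates $u_i=w_{i,2}$.

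Let $\mathcal I$ be the set of disjoint pairs $(I_L,I_R)$ that are not separable, but become separable when any one index is deleted. The *shattering inequality* of such a pair at the root is

$$\sum_{i\in I_L}w_{i,2}+\sum_{i\in I_R}w_{i,3}\le |I_L|+|I_R|-1.\tag{2}$$

An index is *misplaced* if it belongs to $I_L$ and is sent right, or belongs to $I_R$ and is sent left. Inequality (2) says that the root misplaces at least one index. It is valid for $W_D$ because $(I_L,I_R)$ is not separable.

**Problem formulation.** In the model of [5, 9], the variable $c_{kt}$ assigns label $k$ to leaf $t$, and $z_{it}$ counts datapoint $i$ as correctly classified at leaf $t$. The model maximizes $\sum_{i,t}z_{it}$ subject to

$$w\in S_D,\qquad \sum_{k\in[K]}c_{kt}=1\quad\forall t\in\mathcal L,\qquad z_{it}\le\min\{w_{it},c_{y^i,t}\}\quad\forall i\in[N],\ t\in\mathcal L.\tag{3}$$

Two versions appear in [9]. In the first, $c\ge0$ and $z$ are real; this is the version for which the facet result is proved there. In the second, $c$ and $z$ are binary. We denote the convex hulls of the two feasible sets by $P$ and $P^{01}$, respectively, and treat both.

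## 3 Preliminaries

We collect four standard facts, with their proofs. Unit vectors are written $e_i$, $e_{it}$, and so on.

**Lemma 1.** *The datapoints can be numbered so that $([r],[N]\setminus[r])$ is separable for $r=0,\dots,N$. In particular, $\dim(W_1)=N$.*

*Proof.* Choose $a\in\mathbb R^p$ orthogonal to none of the finitely many nonzero vectors $x^i-x^j$, $i\neq j$, and number the points so that $a^\top x^1<\dots<a^\top x^N$. The functions $a^\top x-b$, $b\in\mathbb R$, separate the stated pairs. Hence $W_1$ contains the affinely independent vectors $e_1+\dots+e_r$, $r=0,\dots,N$. □

We fix this numbering and this vector $a$. The next two lemmas use the fact that an affine function can take arbitrary prescribed values on affinely independent points.

**Lemma 2.** *Let $h$ be an affine function, and suppose that the points indexed by $Z=\{j\in[N]:h(x^j)=0\}$ are affinely independent. Then every depth 1 routing that agrees with $h$ outside $Z$ is realizable.*

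*Proof.* Choose an affine function $g$ that sends each index of $Z$ to its desired side. For small $\varepsilon>0$, the function $h+\varepsilon g$ has the sign of $g$ on $Z$ and the sign of $h$ at all other datapoints. □

The upper bound in the next lemma is Kirchberger's theorem [8]. As in [10], we deduce it from Helly's theorem: if finitely many convex sets in $\mathbb R^d$ have empty intersection, then so do some $d+1$ or fewer of them.

**Lemma 3.** *For a dataset in general position, $|I_L|+|I_R|=p+2$ for all $(I_L,I_R)\in\mathcal I$.*

*Proof.* Any signs can be prescribed on $p+1$ or fewer datapoints, so $|I_L|+|I_R|\ge p+2$. For each $j\in I_L\cup I_R$, the affine functions that send $j$ to its prescribed side form a convex subset of $\mathbb R^{p+1}$. These sets have empty intersection, while every proper subfamily has a common point. By Helly's theorem there are at most $p+2$ of them. □

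For a nonempty set $X$, let $\operatorname{dir}(X)$ be the linear span of the differences of its points, so that $\dim(X)=\dim(\operatorname{dir}(X))$. The last lemma is a form of the rank–nullity theorem; see [3] for a general study of dimensions under projection.

**Lemma 4.** *Let $\emptyset\ne F\subseteq Q\subseteq\mathbb R^n$, and let $\pi$ be a linear map on $\mathbb R^n$ with $\operatorname{dir}(Q)\cap\ker\pi\subseteq\operatorname{dir}(F)$. Then*
$$\dim(Q)-\dim(F)=\dim(\pi(Q))-\dim(\pi(F)).$$

*Proof.* The restrictions of $\pi$ to $\operatorname{dir}(Q)$ and $\operatorname{dir}(F)$ have the same kernel, and their images are $\operatorname{dir}(\pi(Q))$ and $\operatorname{dir}(\pi(F))$. Apply rank–nullity to both and subtract. □

## 4 Shattering facets for depth 1 trees

**Theorem 1.** *For a dataset in general position and any $(I_L,I_R)\in\mathcal I$, inequality (2) defines a facet of $W_1$.*

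*Proof.* Let $I=I_L\cup I_R$ and let $F$ be the face defined by (2). A realizable routing lies in $F$ if and only if it misplaces exactly one index of $I$.

*Claim 1. For each $i\in[N]\setminus I$, the face $F$ contains two routings that differ only in datapoint $i$.*

*Proof of claim.* By Lemma 3, $|I|=p+2\geq 3$. Let $T$ consist of any three indices of $I$, and let $Z=(I\setminus T)\cup\{i\}$. By general position, the $p$ points indexed by $Z$ are affinely independent, and the hyperplane $h(x)=0$ through them contains no other datapoint. Each of the three indices of $T$ is misplaced by exactly one of $h$ and $-h$. Replacing $h$ by $-h$ if necessary, we may therefore assume that $h$ misplaces at most one index of $T$.

Now send the indices outside $Z$ as $h$ does, send those of $I\setminus T$ to their prescribed sides, and send $i$ either left or right. By Lemma 2, both routings are realizable. Each misplaces at most one index of $I$ by construction, and at least one because (2) is valid. So both lie in $F$. ⋄

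Change coordinates by setting $m_j=1-u_j$ for $j\in I_L$ and $m_j=u_j$ for all other $j\in[N]$. For $j\in I$, the variable $m_j$ indicates that $j$ is misplaced, and (2) becomes $\sum_{j\in I}m_j\ge1$.

Let $\sum_{j\in[N]}\alpha_jm_j=\beta$ be any equation that holds on $F$. By Claim 1, $\alpha_i=0$ for all $i\notin I$. For each $j\in I$, the definition of $\mathcal I$ gives an affine function that sends all of $I\setminus\{j\}$ to the prescribed sides. After adding a small constant, we may assume that it vanishes at no datapoint. It must misplace $j$, so its routing lies in $F$ and gives $\alpha_j=\beta$.

Thus every equation that holds on $F$ is a multiple of $\sum_{j\in I}m_j=1$. Hence $\dim(F)=N-1$, and $F$ is a facet by Lemma 1. □

*Remark 1.* The argument also gives the two intermediate theorems of [9], although we do not need them. There, a pair in $\mathcal I$ is called *good* if for each $i\notin I$ some affine function vanishes at $x^i$, is nonzero on $I$, and misplaces exactly one index. Adding a small multiple of $a^\top(x-x^i)$ makes $x^i$ the only datapoint where this function vanishes. Adding a still smaller constant of either sign then proves Claim 1. General position was used only for that claim, so every good pair defines a facet of $W_1$ [9, Theorem 1]. Moreover, in general position every pair in $\mathcal I$ is good [9, Theorem 2]: use $h+\varepsilon g$ for small $\varepsilon>0$, where $h$ is as in Claim 1, and $g$ vanishes at $x^i$ and sends $I\setminus T$ to the prescribed sides.

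## 5 Facets for trees of any depth

The next two theorems do not require general position.

**Theorem 2.** *Let $f^\top u\le\gamma$ define a facet of $W_1$, where $f$ has at least two nonzero entries. Then $\sum_{i\in[N]}f_iw_{i,2}\le\gamma$ defines a facet of $W_D$ for every $D\geq 1$. Moreover, no variable $w_{it}$ with $t\in\mathcal L$ vanishes identically on this facet.*

*Proof.* By (1), we may use the leaf variables as coordinates on $W_D$. Let $\pi(w)=(w_{i,2})_{i\in[N]}$, where $w_{i,2}$ is the sum of $w_{it}$ over the leaves $t$ of the left subtree. Any separable split at the root extends to a realizable routing: send each of its two parts to one arbitrary leaf on the corresponding side. Hence $\pi(W_D)=W_1$, the inequality is valid for $W_D$, and $\pi$ maps the face $F$ that it defines onto the given facet $F_1$ of $W_1$.

The only hyperplane containing $F_1$ is $f^\top u=\gamma$, so no coordinate $u_i$ is constant on $F_1$. Therefore

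$$\text{for all } i\in[N] \text{ and } v\in\{2,3\}, \text{ some routing in } F_1\cap S_1 \text{ sends } i \text{ to } v.\tag{4}$$

Extending these routings as above, we can send any datapoint to any leaf while staying in $F$. This proves the last assertion.

Let $d\in\operatorname{dir}(W_D)\cap\ker\pi$. For each $i$, the entries $d_{it}$ sum to zero over all leaves by (1), and over the leaves of the left subtree because $\pi(d)=0$. So they also sum to zero over the leaves of the right subtree. Hence $d$ is a linear combination of vectors $e_{is}-e_{it}$, where $s$ and $t$ are distinct leaves below the same child $v$ of the root. By Lemma 4, it suffices to show that each such vector lies in $\operatorname{dir}(F)$.

By (4), some root split in $F_1$ sends a set $A\ni i$ to $v$. For $r\in\{i-1,i\}$, let $w^r$ send $A\cap[r]$ to $s$, send $A\setminus[r]$ to $t$, and send $[N]\setminus A$ to a fixed leaf on the other side of the root. Below the root, datapoints can part only at the last common ancestor of $s$ and $t$, and the split there is separable by Lemma 1. Both routings are thus realizable and lie in $F$, and $w^i-w^{i-1}=e_{is}-e_{it}$. □

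The same lemma carries facets over to the complete formulation.

**Theorem 3.** *An inequality that defines a facet $G$ of $W_D$ also defines a facet of $P$. It defines a facet of $P^{01}$ as well, provided that no variable $w_{it}$ with $t\in\mathcal L$ vanishes identically on $G$.*

*Proof.* Let $Q$ be $P$ or $P^{01}$, let $F$ be the face of $Q$ defined by the inequality, and let $\pi(w,c,z)=w$. Any $w\in S_D$ is feasible together with any labeling of the leaves and $z=0$. Hence $\pi(Q)=W_D$ and $\pi(F)=G$.

By the equations in (3), every element of $\operatorname{dir}(Q)\cap\ker\pi$ is a linear combination of vectors $(0,e_{kt}-e_{k't},0)$ and $(0,0,e_{it})$. By Lemma 4, it suffices to obtain each of them as a difference of two points of $F$.

Start from any $w\in G\cap S_D$, a labeling, and $z=0$. Changing the label of leaf $t$ from $k'$ to $k$ gives the first vector. For $P$, lowering $z_{it}$ to $-1$ gives the second. For $P^{01}$, choose $w\in G\cap S_D$ with $w_{it}=1$, give leaf $t$ the label $y^i$, and raise $z_{it}$ to $1$. □

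*Remark 2.* The proviso for $P^{01}$ is necessary. If $w_{it}=0$ on $G$, then $F$ lies in the proper face of $P^{01}$ defined by $z_{it}\ge 0$. That face also contains points with $w_{it}=1$, so $F$ is not a facet.

We can now state the main result of [9] in full.

**Corollary 1.** *For a dataset in general position and every depth $D\ge1$, each shattering inequality (2) defines a facet of $W_D$, of $P$, and of $P^{01}$.*

*Proof.* In the variables $u$, inequality (2) has $p+2\ge3$ nonzero coefficients. Apply Theorems 1, 2 and 3 in turn. □

## References

1. Alston, B., Hicks, I.V.: Optimal mixed integer linear optimization trained multivariate classification trees (2024), arXiv:2408.01297
2. Amaldi, E., Pfetsch, M.E., Trotter, L.E., Jr.: On the maximum feasible subsystem problem, IISs and IIS-hypergraphs. Mathematical Programming **95**(3), 533–554 (2003)
3. Balas, E., Oosten, M.: On the dimension of projected polyhedra. Discrete Applied Mathematics **87**, 1–9 (1998)
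4. Bertsimas, D., Dunn, J.: Optimal classification trees. Machine Learning **106**(7), 1039–1082 (2017)
5. Boutilier, J., Michini, C., Zhou, Z.: Shattering inequalities for learning optimal decision trees. In: Integration of Constraint Programming, Artificial Intelligence, and Operations Research, CPAIOR 2022. Springer (2022)
6. Corrêa, R.C., Delle Donne, D., Marenco, J.: On the combinatorics of the 2-class classification problem (2017), arXiv:1706.06214
7. Cover, T.M.: Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Transactions on Electronic Computers **EC-14**(3), 326–334 (1965)
8. Kirchberger, P.: Über Tchebychefsche Annäherungsmethoden. Mathematische Annalen **57**, 509–540 (1903)
9. Michini, C., Zhou, Z.: A polyhedral study of multivariate decision trees. Preprint, Optimization Online (2022), https://optimization-online.org/?p=20972. Journal version: INFORMS Journal on Optimization, https://doi.org/10.1287/ijoo.2023.0017
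10. Rademacher, H., Schoenberg, I.J.: Helly's theorems on convex domains and Tchebycheff's approximation problem. Canadian Journal of Mathematics **2**, 245–256 (1950)
11. Zhu, H., Murali, P., Phan, D.T., Nguyen, L.M., Kalagnanam, J.R.: A scalable MIP-based method for learning optimal multivariate decision trees. In: Advances in Neural Information Processing Systems 33 (2020)
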